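# Two Spare Channels for Fast Spatio-Temporal Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Video networks often split a 3D convolution into a spatial and a temporal one, and spend the savings on depth. The fast spatio-temporal residual block (FRB) of Li et al. does this at constant width. We ask whether depth can recover what the split removes, and find that the answer depends on the number of spare channels. With two spare channels, a stack of FRBs computes almost every multichannel 3D convolution exactly. With one, it approximates every convolution, but from 64 channels on it computes almost none exactly, at any depth. With none, it approximates a generic convolution if and only if the frequency response is invertible at every frequency. The lower bounds allow arbitrary biases and PReLU slopes. The lower bound for exact computation rests on the Noether–Lefschetz theorem, which forces one block to carry more parameters than an FRB has.

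## 1. Introduction

A $3\times3\times3$ convolution on $C$ channels has $27C^2$ weights. In their video super-resolution network FSTRN, Li et al. [1] replace it, inside a residual block, by a $1\times3\times3$ convolution followed by a $3\times1\times1$ convolution. The resulting FRB has $12C^2$ weights, so more blocks fit in the same budget.

This design raises a question: **can a deep enough stack of FRBs perform the 3D convolution that was removed?** Counting parameters does not decide it, because the depth is unlimited. Doubling the width makes it easy, since the output can then be accumulated beside the input. But an FRB of width $2C$ is already more expensive than the unfactorized layer. We therefore determine how many channels beyond $C$ are needed.

Our contributions are as follows.

- Two spare channels suffice to compute almost every 3D convolution exactly, for every $C$ and every kernel size.
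- One spare channel fails for almost every convolution when $C\ge64$. This includes the configuration analyzed in [1], which has 64 channels and kernel size 3.
- One spare channel suffices to approximate every convolution. Up to a null set, we also identify the convolutions that need none.

## 2. Related work

### 2.1. Factorized and narrow convolutional networks

Space–time factorization was developed empirically in [2, 3, 4]. R(2+1)D [4] widens the intermediate layer to restore the parameter count, whereas the FRB keeps one width throughout.

The description of linear convolutional networks by polynomial factorization is used in [5, 6]. Deep narrow convolutional networks are universal approximators on a fixed finite grid [7, 8], with networks that depend on the grid. Stier [9] converts shallow convolutional networks exactly into deep narrow ones, independently of the resolution. That construction uses separate channels for the input and the accumulated output, which here means at least $C$ spare channels.

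### 2.2. Polynomial matrices and filter banks

Suslin's theorem [10] factors multivariate polynomial matrices of determinant one into elementary matrices. Park [11] applied it to multidimensional filter banks. Law, Fossum and Do [12] showed that a generic $N\times C$ filter bank in $d$ variables has a polynomial left inverse exactly when $N-C\ge d$. Combining these ideas gives three spare channels for video, the best bound that we can extract from earlier work.

To reach two, we also use non-invertible blocks. We split them off by means of a unimodular kernel vector, a device used in [13, 14] for factors that divide all maximal minors. Here it removes isolated points where the rank drops.

Our lower bound for exact computation uses the correspondence between determinantal equations and line bundles [15], and Noether–Lefschetz theory [16, 17]. Lopez [18] computed Picard groups of general determinantal surfaces in $\mathbb P^3$. We know of no earlier use of this theory to bound the width of a network.

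## 3. Stacks of fast spatio-temporal residual blocks

### 3.1. Network structure

A video with $n$ channels is a map $F:\mathbb Z^3\to\mathbb R^n$. Working on the infinite grid expresses the requirement that one network serve clips of every size. Let $x,y,t$ be the unit shifts, and put
$$R=\mathbb R[x^{\pm1},y^{\pm1},t^{\pm1}].$$
Convolutions are matrices over $R$.

Fix an odd kernel size $k=2e+1\ge3$. A *filter* is a $C\times C$ matrix $A$ over $R$ with all exponents in $[-e,e]$. "Almost every" refers to Lebesgue measure on its $k^3C^2$ coefficients. Its frequency response is its restriction to the torus $\mathbb T^3=\{|x|=|y|=|t|=1\}$.

An FRB of width $n$ is a map
$$F\longmapsto F+T(t)\,S(x,y)\,\sigma(F)+b .$$
Here $T$ and $S$ are $n\times n$ matrices with exponents in $[-e,e]$, $b\in\mathbb R^n$, and $\sigma$ is a PReLU with an arbitrary real slope in each channel.

A *stack with $r$ spare channels* has width $n=C+r$. It applies the map $J$ that appends $r$ zero channels, then any finite number of FRBs, then the map $P$ that keeps the first $C$ channels. This models the factorized trunk of FSTRN.

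### 3.2. Linear blocks

With slopes one and bias zero, an FRB is the matrix $I+TS$. We call such blocks, and stacks made of them, *linear*.

Taking $T=I$ or $S=I$ shows that every purely spatial or purely temporal $n\times n$ convolution of size $k$ is a linear FRB. This includes constant matrices and the unit shift of a single channel.

Conjugating a constant elementary matrix by channel shifts puts any monomial in its off-diagonal entry. Hence **every elementary matrix over $R$ is a product of linear FRBs.**

### 3.3. Approximation error

We measure error by the Lipschitz constant of the difference:
$$\operatorname{err}(\Phi,A)=\sup_{F,U}\frac{\|\Phi(F+U)-\Phi(F)-AU\|_2}{\|U\|_2},$$
where $F$ is bounded and $U\ne0$ is finitely supported. For a linear stack this is the spectral norm $\max_{z\in\mathbb T^3}\|\Phi(z)-A(z)\|$, the norm used in the analysis of [1].

A filter is *approximable* with $r$ spare channels if the infimum of this error over all such stacks is zero.

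## 4. Theoretical analysis

We first treat exact computation.

**Theorem 1 (Exact computation).**

*(a) Suppose that $\det A$ and its three partial derivatives have no common zero in $(\mathbb C^*)^3$, as holds for almost every filter. Then $A$ equals a linear stack with two spare channels.*

*(b) Let $C\ge64$. For almost every filter $A$, no stack with at most one spare channel equals $A$, even on a sup-norm neighborhood of one constant video.*

The proof is given in the appendix. The idea of (b) is that the cokernel of $A$ is a line bundle on the surface $\det A=0$. With one spare channel, this bundle must be assembled from curves that individual blocks cut on the surface. The Picard group is cyclic, so the curves of a single block already generate a multiple of the bundle. This reduces a question about unlimited depth to a parameter count for one block.

The threshold for approximation is lower.

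**Theorem 2 (Approximation).** *Let $C\ge3$.*

*(a) Every filter is approximable with one spare channel.*

*(b) If $\det A$ has no zero on $\mathbb T^3$, then $A$ is approximable with no spare channel.*

*(c) Almost every filter whose determinant has a zero on $\mathbb T^3$ is not approximable without a spare channel.*

Both alternatives have positive measure. Filters near $I$ fall under (b). Filters near $\operatorname{diag}(1+x+y,1,\dots,1)$ have a zero on $\mathbb T^3$, because $1+x+y$ vanishes transversally at $x=\bar y=\exp(2\pi i/3)$.

## 5. Comparisons and consequences

### 5.1. Comparison with earlier constructions

| Construction | Guarantee | Spare channels | Width for $C=64$ |
|---|---|---|---|
| Separate accumulator | exact, every filter | $C$ | 128 |
| Left-invertible embedding, from [10, 12] | exact, almost every filter | 3 | 67 |
| **Theorem 1** | exact, almost every filter | **2, optimal** | **66** |
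| **Theorem 2** | approximate, every filter | **1, optimal** | **65** |

### 5.2. Nonlinear networks

Conjugating the FRB $F\mapsto F+c\max(F,0)$ by $-I$ gives the PReLU with slope $1+c$. Spare channels can be cleared by the constant block $JP$. So Theorem 1(a) applies layer by layer: almost every plain 3D convolutional PReLU network of width $C$ is exactly an FRB stack of width $C+2$.

The unfactorized residual block $F\mapsto F+W\sigma(F)$ of [1, Fig. 1(b)] equals $I+W$ near a positive constant video. By Theorem 1(b), for $C\ge64$ almost no such block is an FRB stack of width $C$ or $C+1$.

## 6. Conclusion

For a generic convolution on at least 64 channels, depth compensates exactly for space–time factorization if and only if two spare channels are available. One is enough for approximation.

These are results on expressive power, and our constructions give no practical bound on depth or weight size. The constant 64 comes from a dimension count and is not claimed to be minimal. For the nonlinear unfactorized residual block we have proved only the lower bound.

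## Appendix A. Proofs

### A.1. Preliminary

Besides the theorems of Bertini and Lefschetz, we use the following results.

- **(F1)** Over a Laurent polynomial ring over a field, finitely generated projective modules are free [19], and $SL_n$ is generated by elementary matrices for $n\ge3$ [10, §7]. In particular, a left-invertible $n\times j$ matrix with $j<n$ extends to a matrix in $SL_n$.
- **(F2)** Let $X$ be a very general hyperplane section of a smooth complex projective threefold $W$. If $h^{2,0}(X)>h^{2,0}(W)$, then $\operatorname{Pic}W\to\operatorname{Pic}X$ is an isomorphism [16, 17].
- **(F3)** By Kronecker's canonical form, any pair of complex $n\times n$ matrices is simultaneously equivalent to a pair whose entries take at most $n$ values other than $0$ and $1$ [20].

The first lemma removes the nonlinearity from both lower bounds.

**Lemma 3.** *Given a stack $\Phi$ and a constant video $F_*$, there is a linear stack $\Lambda$ of the same width with the following property. For every finite $\Omega\subset\mathbb Z^3$, there are videos $F$ arbitrarily close to $F_*$ in sup norm such that*
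$$\Phi(F+U)-\Phi(F)=\Lambda U$$
*for all sufficiently small $U$ supported in $\Omega$.*

*Proof.* Choose $c\in\mathbb R^C$ and $\lambda\in\mathbb R_{>0}^3$ with coordinates algebraically independent over the field generated by the parameters of $\Phi$. Put $G_s(p)=s\lambda^pc$ for $p\in\mathbb Z^3$ and $s>0$.

We construct constant vectors $\beta_i$ and convolutions $M_i$ with this property. On any given finite window, for all small $s$, the first $i$ blocks map the input $F_*+G$ to $\beta_i+M_iG$, provided that $G$ is close enough to $G_s$ on a large enough finite set. Start with $\beta_0=JF_*$ and $M_0=J$.

At $G=G_s$, channel $j$ has the value $\beta_{i,j}+s\lambda^p(M_i(\lambda)c)_j$. There are three cases.

- If $\beta_{i,j}\ne0$, the value has the sign of $\beta_{i,j}$ throughout the window for small $s$.
- If $\beta_{i,j}=0$ and row $j$ of $M_i$ is nonzero, then $(M_i(\lambda)c)_j\neq0$, and the value has the sign of this number at every $p$.
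- If both vanish, the channel is zero on the window for all nearby $G$.

So the next PReLU acts as a constant diagonal matrix $\Sigma$, independent of the window and of $s$. This gives the induction step, with $M_{i+1}=(I+TS\Sigma)M_i$.

Let $\Lambda=PM_D$, where $D$ is the depth. Take a window containing every output that depends on $\Omega$. Let $F$ be $F_*+G_s$ on a large finite set and $F_*$ elsewhere. ∎

Consequently, $\Phi=A$ near $F_*$ implies $\Lambda=A$, and in all cases $\operatorname{err}(\Lambda,A)\le\operatorname{err}(\Phi,A)$.

Call a real or complex filter *generic* if its coefficients are algebraically independent over $\mathbb Q$. Almost every real filter is generic. Any two generic filters are conjugate under an automorphism of $\mathbb C$, so they have the algebro-geometric properties of a very general filter.

Put $m=k-1$, $Y=(\mathbb P^1)^3$ and $H=\mathcal O_Y(m,m,m)$. After multiplication by $(xyt)^e$, a filter is a map $(H^{-1})^{\oplus C}\to\mathcal O_Y^{\oplus C}$. Write
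$$f=\det A,\qquad X=\{f=0\}\subset Y,\qquad X^\circ=X\cap(\mathbb C^*)^3,\qquad L=\operatorname{coker}A .$$
A *slice* is a surface $\Pi\subset Y$ on which one coordinate equals a fixed nonzero algebraic number.

**Lemma 4.** *Let $A$ be generic. Then $X$ and all its intersections with slices are smooth and irreducible, $H^1(X,\mathcal O_X)=0$, and $L$ is a line bundle on $X$. If $C\ge2$, then $L$ generates $\operatorname{Pic}X^\circ$.*

*Proof.* Matrices of corank at least two have codimension four, so $A$ has corank one along $X$. Thus $L$ is a line bundle, and $X$ is isomorphic to
$$\{(p,\ell)\in Y\times\mathbb P^{C-1}:\ell A(p)=0\}.$$
This is an intersection of $C$ general divisors of the very ample class $H\boxtimes\mathcal O(1)$, so it is smooth and irreducible. The same argument applies on a slice, where the restricted matrix is again generic. Lefschetz's theorem gives $H^1(X,\mathcal O_X)=0$.

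Let $W$ be the threefold cut out by the first $C-1$ divisors. By Lefschetz's theorem, $h^{2,0}(W)=0$ and $\operatorname{Pic}W$ is generated by $\operatorname{Pic}Y$ and $\mathcal O(1)$. The canonical bundle $\mathcal O_X(mC-2,mC-2,mC-2)$ has a nonzero section, so (F2) applies. Finally, $\mathcal O(1)$ restricts to $L$, the map $\operatorname{Pic}X\to\operatorname{Pic}X^\circ$ is onto, and bundles from $Y$ are trivial on $(\mathbb C^*)^3$. ∎

### A.2. Exact computation with two spare channels

*Proof of Theorem 1(a).* By Lemma 4, the hypothesis holds for generic filters.

Let $n=C+2$. For an $n\times C$ matrix $M$ over $R$, let $N(M)$ be the quotient of $R^{1\times C}$ by the row module of $M$. Call $M$ *admissible* if $N(M)$ is a finite direct sum of fields $R/\mathfrak m$, with distinct maximal ideals $\mathfrak m$.

By hypothesis, $X^\circ$ is smooth or empty. Since $df=\operatorname{tr}(\operatorname{adj}A\,dA)$, the matrix $A$ has corank one on it. So $R^{1\times C}/R^{1\times C}A$ is a line bundle on $X^\circ$, generated by the constant rows. By Bertini's theorem, two general real constant rows have a finite reduced common zero scheme. Appending them to $A$ gives an admissible $M$ with $PM=A$.

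It remains to show that every admissible $M$ equals $BJ$ for a product $B$ of linear FRBs. We induct on the number of summands of $N(M)$. If $N(M)=0$, then $M$ is left-invertible, and the claim follows from (F1) and Section 3.2.

Otherwise choose $\mathfrak m$ in the support of $N(M)$, and let $\pi(t)$ generate $\mathfrak m\cap\mathbb R[t]$. Then $\pi$ is irreducible of degree at most two, and $\bar R=R/(\pi)$ is a Laurent polynomial ring in two variables over $\mathbb R$ or $\mathbb C$.

Put $\bar N=N(M)/\pi N(M)$. Since $\bar R$ has global dimension two, the left kernel of $M$ modulo $\pi$ is projective. It is therefore free, of rank two. A basis $v_1,v_2$ gives a resolution
$$0\to\bar R^2\to\bar R^n\to\bar R^C\to\bar N\to0 .$$

At a maximal ideal with residue field $\mathbb F$, the space of linear relations between $v_1$ and $v_2$ is $\operatorname{Tor}_2^{\bar R}(\bar N,\mathbb F)$. This is zero off the finite support of $\bar N$, and one-dimensional on it. Hence for all but finitely many $c\in\mathbb R$, the row $v_1+cv_2$ vanishes at no maximal ideal.

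By (F1), such a row is the first row of a product of elementary matrices over $\bar R$. Lift that product to $U\in SL_n(R)$. The first row of $UM$ is divisible by $\pi$, so
$$M=U^{-1}\operatorname{diag}(\pi,1,\dots,1)\,M'.$$
The first two factors are products of linear FRBs, because $\pi=t\cdot(\pi/t)$ and $\pi/t$ has exponents in $[-1,1]$.

The module $N(M')$ is a quotient of $N(M)$, so $M'$ is admissible. Suppose the two modules were equal. Then the first row $\rho$ of $M'$ would be a combination of $\pi\rho$ and the other rows, so it would be redundant after localizing at $\mathfrak m$. This would present the residue field of $R_{\mathfrak m}$ with $C$ generators and $C+1$ relations. But its minimal presentation has one generator and three relations, so $C$ generators require at least $C+2$ relations.

Thus $N(M')$ has fewer summands, and the induction is complete. ∎

### A.3. Lower bound for one spare channel

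*Proof of Theorem 1(b).* A stack with no spare channel can be given an unused one. By Lemma 3, it suffices to exclude
$$A=PB_D\cdots B_1J$$
for generic $A$ and linear FRBs $B_i$ of width $n=C+1$. We work over $\mathbb C$.

**Step 1: selecting one block.** For constant invertible $u,v$, replacing $(T,S)$ by $(uTv,v^{-1}Su^{-1})$ conjugates $I+TS$ by $u$. Apply (F3) to two coefficients of $T$. Each $B_i$ is then conjugate to a matrix defined over an algebraically closed field $E_i\subset\mathbb C$ with
$$\operatorname{trdeg}_{\mathbb Q}E_i\le\kappa_0:=(k^2+k-2)n^2+n .$$
This matrix has rank $n$ or $C$, since $\det A\ne0$. Let $g_i$ be one of its nonzero minors of the largest possible size.

We claim that for some $i$, with $E=E_i$ and $g=g_i$, one of the following holds:

1. $X$ and $L$ are defined over $E$.
2. $g|_X\ne0$, and $L^{\otimes j}$ is trivial on $X^\circ\setminus\{g=0\}$ for some $j\ge1$.

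If $f$ divides some $g_i$, then $X$ is defined over $E_i$. Its Picard scheme is discrete because $H^1(X,\mathcal O_X)=0$, so (1) holds.

Otherwise $f$ is prime in $R'=\mathbb C[x^{\pm1},y^{\pm1},t^{\pm1}][1/\prod g_i]$. Over $R'$, each $B_i$ is either invertible or the product of a left-invertible $n\times C$ matrix and a right-invertible $C\times n$ matrix. Regrouping gives
$$A=(Q_sM_s)\cdots(Q_1M_1),$$
where each $M_l$ is left-invertible of size $n\times C$ and each $Q_l$ is right-invertible of size $C\times n$.

Since $f$ is prime, all but one of these square factors are invertible. Hence $\operatorname{coker}A\cong\operatorname{coker}(Q_lM_l)$ for some $l$. As $Q_l$ is onto, this module is a quotient of $\operatorname{coker}M_l$. The latter is stably free of rank $n-C=1$, hence free. So $\operatorname{coker}A$ is cyclic over $R'$, which means that $L$ is trivial on $X^\circ\setminus\bigcup_i\{g_i=0\}$.

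Let $\mathcal C_i\subset\operatorname{Pic}X^\circ$ be the subgroup generated by the components of $X^\circ\cap\{g_i=0\}$. We have shown that $L\in\sum_i\mathcal C_i$. By Lemma 4, $\operatorname{Pic}X^\circ$ is cyclic with generator $L$. So some $\mathcal C_i$ has finite index, which gives (2).

In case (2), call a slice $\Pi$ *bad* if $g$ vanishes identically on $X\cap\Pi$. There are finitely many bad slices. In case (1), no slice is called bad.

**Step 2: rigidity on a slice.** Let $V$ be the space of complex filters. Apply derivations of $\mathbb C$ to polynomials coefficientwise, and set
$$V'=\{\partial A:\partial\in\operatorname{Der}(\mathbb C/E)\}\subset V.$$
This subspace has dimension $\operatorname{trdeg}_EE(A)$. Its codimension $\kappa$ therefore satisfies $\kappa\le\kappa_0$.

For $\dot A\in V$, write $\dot f=\operatorname{tr}(\operatorname{adj}A\cdot\dot A)$. We claim that if $\dot A\in V'$ and the slice $\Pi$ is not bad, then
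$$\dot f|_\Pi\in\mathbb C\,f|_\Pi\quad\Longrightarrow\quad \dot A|_\Pi=\xi\,A|_\Pi+A|_\Pi\,\eta\ \text{ for constant matrices }\xi,\eta. \tag{A.1}$$

Write $\dot A=\partial A$, so that $\dot f=\partial f$. Let $E'$ be the algebraic closure of the field generated over $E$ by the ratios of the coefficients of $f|_\Pi$. The hypothesis says that $\partial$ kills these ratios, so it kills $E'$.

The smooth curve $\Gamma=X\cap\Pi$ is defined over $E'$. So is $L|_\Gamma$. This is immediate in case (1). In case (2), $L^{\otimes j}|_\Gamma$ is represented by a divisor supported on the zeros of $g$ and the points outside $(\mathbb C^*)^3$. These finitely many points are defined over $E'$. Multiplication by $j$ on the Picard scheme of $\Gamma$ has finite fibers, so $L|_\Gamma$ is defined over $E'$ too.

On $\Pi\cong\mathbb P^1\times\mathbb P^1$ we have the exact sequence
$$0\to\mathcal O(-m,-m)^{\oplus C}\xrightarrow{A|_\Pi}\mathcal O^{\oplus C}\to L|_\Gamma\to0 .$$
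Both $H^0$ and $H^1$ of $\mathcal O(-m,-m)$ vanish. Hence the right-hand map is the evaluation map of $H^0(L|_\Gamma)$. Let $\mathcal K$ be its kernel. Choosing bases over $E'$ of $H^0(L|_\Gamma)$ and $H^0(\mathcal K(m,m))$ gives
$$A|_\Pi=uA'v,$$
with $A'$ defined over $E'$ and $u,v\in GL_C(\mathbb C)$. Applying $\partial$ proves (A.1), with $\xi=(\partial u)u^{-1}$ and $\eta=v^{-1}\partial v$.

**Step 3: counting dimensions.** Let $\theta$ be a set of $k$ distinct parallel slices. Let $G_\theta\subset V$ consist of the $\dot A$ that satisfy the conclusion of (A.1) on each of them. A filter is determined by its restrictions to $k$ parallel slices, so $\dim G_\theta\le2kC^2$.

The hypothesis of (A.1) imposes at most $(mC+1)^2-1$ linear conditions per slice. If no slice of $\theta$ is bad, then
$$\dim(V'\cap G_\theta)\ge k^3C^2-\kappa-k(m^2C^2+2mC).$$
It follows that
$$0\le\dim\frac{G_\theta}{V'\cap G_\theta}\le\kappa-k(2k-3)C^2+2k(k-1)C. \tag{A.2}$$

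For $C\ge64$ we have $\kappa\le1.04(k^2+k-1)C^2$ and $2k(k-1)C\le0.04k^2C^2$. The right side of (A.2) is then at most
$$(-0.92k^2+4.04k-1.04)\,C^2 .$$
This is negative for $k\ge5$, a contradiction.

**Step 4: kernel size three.** We claim that there are six triples $\theta$ with no bad slices such that
$$\dim\sum_\theta G_\theta\ge26C^2-13C. \tag{A.3}$$
The dimension is the rank of a matrix depending rationally on $A$ and the slice coordinates. So it suffices to give one example. We can then move the slices off the finite bad set, and afterwards pass to generic $A$.

Identify scalar filters with polynomials of degree at most two in each variable. Let $\mathcal D_\theta$ be the three-dimensional space of operators that rescale the restrictions to the three slices of $\theta$. By interpolation, $G_\theta$ is spanned by the matrices $\xi(\delta A)$ and $(\delta A)\eta$, where $\xi,\eta$ are constant and $\delta\in\mathcal D_\theta$ acts entrywise.

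For temporal slices at the roots of a cubic $t^3+p_2t^2+p_1t+p_0$, the space $\mathcal D_\theta$ consists of the multiplication operators modulo that cubic. Multiplication by $t$ and by $t^{-1}$ act as
$$1\mapsto t\mapsto t^2\mapsto-(p_0+p_1t+p_2t^2),\qquad t^2\mapsto t\mapsto1\mapsto-(p_1+p_2t+t^2)/p_0 .$$

Take four general cubics. Differences of the first operators span all operators that kill $1$ and $t$. Differences of the second span all operators that kill $t$ and $t^2$. Also, multiplication by $t^{-1},1,t$ sends $t$ to $1,t,t^2$. So these four triples give all nine dimensions of operators on $\langle1,t,t^2\rangle$.

For the last two triples, take the cube roots of unity in $x$ and in $y$. They add the cyclic shifts of the exponents of $x$ and $y$ modulo 3. The sum $\mathcal E$ of the six spaces $\mathcal D_\theta$ has dimension at most 13. Consider
$$a=x+x^2t+yt^2,\qquad b=x^2y+xy^2t+y^2t^2 .$$
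The temporal operators applied to $a$ and $b$ produce the 18 monomials $x^iy^jt^l$ with $i\ne j$. Modulo these monomials, and with $w=xy$, the cyclic shifts give:

| | $x$ | $x^{-1}$ | $y$ | $y^{-1}$ |
|---|---|---|---|---|
| $a$ | $t+wt^2$ | $1$ | $w$ | $w^2t+t^2$ |
| $b$ | $w^2t$ | $w+w^2t^2$ | $w^2+t^2$ | $wt$ |

These eight polynomials are linearly independent. Thus $\dim(\mathcal Ea+\mathcal Eb)=26$ and $\dim\mathcal Ea=13$, and the same holds for a general pair.

Now take $A=\operatorname{diag}(a_1,\dots,a_C)$ with general $a_i$. The entries of a matrix in $\sum G_\theta$ vary independently, and entry $(i,j)$ ranges over $\mathcal Ea_i+\mathcal Ea_j$. The total dimension is $26C(C-1)+13C$, which proves (A.3).

Since $\dim V=27C^2$, inequalities (A.2) and (A.3) give
$$\kappa=\dim V/V'\le(C^2+13C)+6(\kappa-9C^2+12C).$$
Hence $5\kappa\ge53C^2-85C$. On the other hand, $\kappa\le\kappa_0=10C^2+21C+11$. Together these yield
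$$3C^2-190C-55\le0 .$$
The left side equals $73$ at $C=64$ and increases from there. This contradiction completes the proof. ∎

### A.4. Approximation

Let $\mathcal B$ be the real Banach algebra of continuous functions $a:\mathbb T^3\to\mathbb C$ with $a(\bar z)=\overline{a(z)}$. By Fejér's theorem, $R$ is dense in $\mathcal B$.

**Lemma 5.** *(i) Among $(j+1)\times j$ matrices over $\mathcal B$, those of full rank at every point are dense.*

*(ii) For $n\ge3$, every matrix in $SL_n(\mathcal B)$ is a uniform limit of products of linear FRBs of width $n$.*

*Proof.* (i) Perturb a matrix over $R$ by $N_0+N_1x+N_2y+N_3t$, with real matrices $N_i$. At each $z\notin\{\pm1\}^3$, the perturbation ranges over all complex matrices. The rank-deficient ones have real codimension $4>3$, so almost every perturbation avoids them at all such $z$. Almost every perturbation also has full rank at the eight remaining points.

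(ii) By Section 3.2 and the density of $R$, it suffices to show that $SL_n(\mathcal B)$ is generated by elementary matrices.

First, $\mathcal B$ has Bass stable rank at most two, by the argument of [21]. Suppose $c_1a_1+c_2a_2+db=1$. By (i), we can perturb $(c_1,c_2)$ to a unimodular pair $(c_1',c_2')$ while the sum remains a unit. Write $d=c_1'd_1+c_2'd_2$. Then $(a_1+d_1b,\ a_2+d_2b)$ is unimodular, as required.

The stability theorem [22] now says that for $n\ge3$, a matrix in $GL_n(\mathcal B)$ is a product of elementary matrices if it becomes one after enlargement by an identity block.

Next, Real Bott periodicity [23] gives, for the stable general linear group,
$$\pi_0GL(\mathcal B)=KR^{-1}(\mathbb T^3)\cong\bigoplus_{j=0}^3KO^{j-1}(\mathrm{pt})^{\binom3j}=\mathbb Z/2\oplus\mathbb Z^3 .$$
The sign of the determinant at $(1,1,1)$ and its three winding numbers define a homomorphism from this group onto $\mathbb Z/2\oplus\mathbb Z^3$. A surjective endomorphism of a finitely generated abelian group is injective.

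So every matrix of determinant one is stably connected to the identity. Dividing one row by the determinant keeps the path inside $SL$. For a commutative Banach algebra, the identity component of $SL$ is generated by elementary matrices [24]. ∎

*Proof of Theorem 2(a).* Append a zero row to $A$. By Lemma 5(i), perturb the result to a matrix $M$ of full rank everywhere. Let $\mu$ be its vector of signed maximal minors, so that $\det[M,v]=\sum_i\mu_iv_i$. Then
$$[\,M,\ \bar\mu/|\mu|^2\,]\in SL_{C+1}(\mathcal B).$$
The upper left block of this matrix is arbitrarily close to $A$. Apply Lemma 5(ii). ∎

*Proof of Theorem 2(b).* Let $\mathcal S\subset\mathcal B$ be the closure of the set of determinants of linear stacks of width $C$. It is closed under multiplication and contains all signed monomials.

Let $h=a(t)b(x,y)$ be a real scalar filter with exponents in $[-1,1]$. For every constant real matrix $N$, the matrix $I+hN$ is a linear FRB. Its determinant can be any expression $1+\alpha h+\beta h^2$ with real $\alpha,\beta$. Factoring over $\mathbb R$ shows that $q(h)\in\mathcal S$ for every real polynomial $q$ with $q(0)=1$. Hence $\exp(ch^j)\in\mathcal S$ for all real $c$ and all $j\ge1$.

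By polarization in $a$ and in $b$, the powers $h^j=a^jb^j$ span $R$. So $\mathcal S$ contains $\exp\mathcal B$.

A nowhere vanishing $f\in\mathcal B$ is a signed monomial times an element of $\exp\mathcal B$. To see this, remove its winding numbers and its sign at $(1,1,1)$, and take the logarithm that is real at that point.

Thus there is a linear stack $\Lambda$ with $\det\Lambda/f$ uniformly as close to $1$ as we wish. The matrix
$$A'=\operatorname{diag}(\det\Lambda/f,1,\dots,1)\,A$$
is then close to $A$, and $A'\Lambda^{-1}\in SL_C(\mathcal B)$. Apply Lemma 5(ii). ∎

### A.5. Lower bound for no spare channel

*Proof of Theorem 2(c).* Let $A$ be real and generic. Put $\iota(x,y,t)=(x^{-1},y^{-1},t^{-1})$ and $f^*=f\circ\iota$.

The curve $Z=\{f=f^*=0\}\subset Y$ is a transverse intersection. Indeed, the eight fixed points of $\iota$ lie off $X$. At every other point $p$, the evaluation $A\mapsto(A(p),A(\iota p))$ on complex filters is onto, so generic transversality applies. Being an ample divisor on $X$, the curve $Z$ is connected, hence irreducible.

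Suppose $f$ has a zero on $\mathbb T^3$. There $f^*=\bar f$, so transversality says that $df$ has real rank two. We can therefore choose a solid cylinder in $\mathbb T^3$, with coordinates $w\in\mathbb C$, $|w|\le\rho$, and $s\in[0,1]$, on which $f=w$.

Suppose also that $A$ is approximable with no spare channel. By Lemma 3, linear stacks $\Lambda_\nu$ of width $C$ converge uniformly to $A$. For large $\nu$, the function $\det\Lambda_\nu$ has no zero on $|w|=\rho$ and winds once around the axis. Its zeros in the cylinder approach the axis as $\nu\to\infty$.

Winding numbers add under multiplication. So the determinant $g_\nu$ of some single block of $\Lambda_\nu$ has nonzero winding number around the axis. It consequently has a zero in every cross-section of the cylinder, and these zeros approach the axis.

The $g_\nu$ lie in the finite-dimensional space $H^0(Y,H^{\otimes C})$. Normalize them and pass to a subsequence. The limit $g\ne0$ vanishes on the whole axis, and therefore on the irreducible curve $Z$. Since $H^1(Y,H^{\otimes(-C)})=0$, the Koszul resolution of $Z$ gives
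$$g=\alpha f+\beta f^*,\qquad(\alpha,\beta)\ne(0,0).$$

We now use the form of an FRB. Let a subscript $j$ denote the coefficient of $x^j$. The coefficient of $x^{eC}$ in $\det(I+TS)$ is
$$\det T(t)\cdot\det S_e(y).$$
Viewed as an array indexed by the powers of $y$ and $t$, it has rank at most one. This property survives scaling and limits. Therefore
$$\alpha\det A_e(y,t)+\beta\det A_{-e}(y^{-1},t^{-1})$$
has rank at most one.

The existence of such a point $(\alpha:\beta)\in\mathbb P^1$ is a Zariski closed condition on $A$, defined over $\mathbb Q$. It fails for diagonal matrices with $\det A_e=1+yt$ and $\det A_{-e}=y^{-1}t+yt^{-1}$. For these the array is
$$\begin{pmatrix}0&0&\beta\\0&\alpha&0\\\beta&0&\alpha\end{pmatrix},$$
which has rank at least two whenever $(\alpha,\beta)\neq(0,0)$. The condition thus fails for every generic $A$, a contradiction. ∎
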